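# Tuning slice weights is PPAD-complete: the power and the limits of Generalized Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network slicing; Generalized Processor Sharing; Achievable region; PPAD; Online learning

## Abstract

Hierarchical schedulers for network slicing divide capacity among slices by Generalized Processor Sharing (GPS). Song, de Veciana and Shakkottai proposed to learn the GPS weights by treating their effect on performance as a black box. We ask whether this black box hides structure that makes good weights easy to find, and show that in general it does not. This holds already for a constant channel, i.i.d. arrivals and mean-delay requirements.

GPS weights can approach every vector of mean delays that any scheduler can achieve. However, the mean delays of $n$ slices in a system of $2n+3$ slices can approximate, after rescaling, any continuous function of their $n$ weights. Our main result is that finding weights that meet achievable delay targets to inverse-polynomial accuracy is PPAD-complete, even when the traffic law is known. The hardness reduction is deterministic, and the membership reduction is randomized.

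The obstacle is specific to weights. If they are replaced by due-date offsets, a simple online rule meets the same targets in polynomial time without knowing the traffic law.

## 1. Introduction

A base station that supports network slicing first divides its capacity among slices, and each slice then divides its portion among its own flows. The standard mechanism for the first step is GPS [2], under which backlogged slices are served in proportion to weights. The operator has to choose these weights.

Song, de Veciana and Shakkottai [1] regard the map from weights to performance as analytically intractable and optimize it with a tree-search bandit algorithm. Their regret bound depends on geometric parameters of this map, which enter as assumptions. This leaves a basic question open: which maps can a GPS queue actually produce, and can good weights be found efficiently when there are many slices?

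For example, suppose that each slice has a mean-delay agreement, and that some scheduler can honor all the agreements at once. It is natural to raise the weight of whichever slice misses its target. With two slices, mean backlog is monotone in the weight, so a one-dimensional search succeeds. With more slices the achievable delays still form a polytope, and one might expect a convex problem in disguise.

In this paper we determine the complexity of this problem. Our contributions are the following.

1. **Expressiveness of Weights:** Static weights approach every achievable target and attain every interior target exactly (Theorem 1).

2. **Arbitrary Performance Maps:** After rescaling, any continuous map from $[-1,1]^n$ to $\mathbb R^n$ is approximated by the map from $n$ weights to the corresponding mean backlogs (Theorem 2). In particular, a slice's mean delay can increase when its own weight is raised.

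3. **Complexity of Weight Selection:** Finding weights that meet achievable targets is PPAD-complete under randomized reductions (Theorem 3). An efficient tuning method, whether model-based or learning-based, would therefore compute Nash equilibria of two-player games efficiently [13].

4. **A Learnable Alternative:** Due-date offsets meet the same targets, and they can be learned online in a number of slots that is only polylogarithmic in the number of slices (Theorem 4).

### 1.1. Related work

**Selection of GPS Weights.** Weight selection has been studied through traffic approximations [7,8] and through combinations of analysis and simulation [9], mostly for two classes. Verloop, Ayesta and Borst [10] prove monotonicity results for two-class weighted sharing. The method of [1] allows any number of slices but makes no claim of polynomial dependence on that number. We know of no earlier complexity classification of mean-delay weight selection, or description of the shapes that the performance map can take.

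**Achievable Regions.** The polytope of achievable mean delays goes back to Coffman and Mitrani [4]. Mitrani and Hine [3] introduced *complete* families of schedulers, meaning families that cover this polytope. Federgruen and Groenevelt [5] give a synthesis algorithm for a delay-dependent priority family. Gupta, Hemachandra and Venkateswaran [6] prove completeness of the due-date rule [19] for two-class M/G/1 queues. It is also known how to meet targets by changing priority orders forever [11]. Theorem 1 is in the tradition of [3]. Theorem 4 learns a single static parameter vector for any number of classes.

**Fixed Points and Complexity.** Theorem 2 is a queueing counterpart of the Sonnenschein–Mantel–Debreu theorem on excess demand functions; see [16]. The class PPAD was defined in [12], and we reduce from the Pure-Circuit problem of [14]. Our guard slots play the role of the price-regulating markets of [17]. Our expansion in rare events follows the idea of light-traffic analysis [20]. Optimal control of queueing *networks* is known to be intractable [18], whereas our instances have a single server and a tractable control problem.

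### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and use $e_j$ for the unit vectors. For a vector $y$, $|y|$ is the $\ell_1$ norm, $\|y\|$ is the maximum norm, $y_S$ is the restriction to $S$, and $y(S)=\sum_{j\in S}y_j$. Inequalities and scalar functions act coordinatewise. The function $\operatorname{clip}_I$ is projection onto the interval $I$.

## 2. System model

We use the model of [1] with a constant channel shared by all users and with divisible work.

### 2.1. Traffic and service model

A server completes one unit of work per slot and is shared by $s$ slices. At the start of slot $t$, a vector of work $A[t]\in\mathbb R_+^s$ arrives. These vectors are i.i.d. over time. As in [1], their coordinates may be dependent. For some integer $N$,

$$|A[t]|\le N,\qquad \mathbb E|A[t]|\le 1-1/N. \tag{1}$$

Let $Q[t]$ be the backlog vector at the end of slot $t$.

### 2.2. Hierarchical scheduler

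Each slice uses an arbitrary work-conserving flow-level scheduler, whose choice does not affect $Q[t]$. The slice-level scheduler offers capacity in proportion to weights $w\in(0,\infty)^s$ and reoffers whatever is unused, as in [1, Algorithm 1]. Only the ratios of the weights matter. Given work $y$ and capacity $c$, the remaining work is

$$\Phi_w(y,c)=(y-\nu w)^+, \tag{2}$$

where the *level* $\nu\ge0$ is chosen so that the total is $(|y|-c)^+$. Thus $Q[t]=\Phi_w(Q[t-1]+A[t],1)$.

**Lemma 1.** *The map $\Phi$ has the following properties.*

*(a) $|\Phi_w(y,c)-\Phi_w(y',c')|\le|y-y'|+|c-c'|$.*

*(b) For any $\nu'\ge0$, the $\ell_1$ distance between $(y-\nu'w)^+$ and $\Phi_w(y,c)$ is the absolute difference of their totals.*

*(c) $|\Phi_w(y,c)-\Phi_{w'}(y,c)|\le4c\,\|\log w-\log w'\|$.*

**Proof.** Adding work or removing capacity lowers the level, so $\Phi_w$ is nondecreasing in $y$ and nonincreasing in $c$. Compare both vectors in (a) with $\Phi_w(y\vee y',c\wedge c')$. Each distance is a difference of totals, and adding the two gives (a). This is the argument of Crandall and Tartar [21].

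Part (b) holds because all coordinates are nonincreasing in the level.

For (c), assume $|y|>c$ and put $\Delta=\|\log w-\log w'\|$. Rescale $w'$ so that $e^{-2\Delta}w\le w'\le w$. At the level $\nu$ belonging to $w$, the service vectors $\min(y,\nu w)$ and $\min(y,\nu w')$ are at distance at most $2\Delta c$. By (b), correcting the level costs at most the same amount again. □

### 2.3. Regenerative dynamics

The total backlog $Z[t]=|Q[t]|$ is the same under all work-conserving schedulers. In steady state, let $\tau=\min\{k\ge0:Z[-k]=0\}$. Then $Z[0]\le N\tau$. If $\tau=k\ge1$, the last $k$ slots brought more than $k$ units of work, so Hoeffding's inequality gives

$$\mathbb P(\tau=k)\le e^{-2k/N^4}. \tag{3}$$

Hence $\mathbb E\tau$ and $\mathbb E\tau^2$ are bounded by polynomials in $N$.

Let $q(w)=\mathbb EQ[0]$ be the stationary mean backlog. By Little's law, $q_j(w)/\mathbb EA_j[0]$ is the mean delay of slice $j$, so delay targets and backlog targets are equivalent. Applying Lemma 1 over the last $\tau$ slots shows that $q$ is $4\mathbb E\tau$-Lipschitz in $\log w$.

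**Lemma 2.** *Consider a work-conserving scheduler that forgets its past whenever the system empties, and let $\xi,\eta\in(0,1)$. There are $T$ and $K$, polynomial in $N$, $1/\xi$ and $\log(2s/\eta)$, such that $K\,\mathbb P(\tau\ge T)\le\eta$ and the following holds. With probability at least $1-\eta$, the average final backlog of $K$ independent $T$-slot runs from the empty state is within $\xi$ of the stationary mean in every coordinate.*

**Proof.** A run started empty at time $-T$ agrees with the stationary system at time $0$ unless $\tau>T$. Its bias is therefore at most $N\,\mathbb E[\tau;\tau>T]$. Its coordinates lie in $[0,NT]$, so by Hoeffding's inequality $K=\lceil2(NT/\xi)^2\log(2s/\eta)\rceil$ runs have sampling error at most $\xi/2$ with the stated probability. By (3), a polynomial $T$ makes the bias at most $\xi/2$ and gives $K\,\mathbb P(\tau\ge T)\le\eta$. □

### 2.4. Feasible targets and weight selection

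For $S\subseteq[s]$, let $\beta(S)$ be the stationary mean backlog of $S$ when it has strict priority. No scheduler gives $S$ a smaller mean backlog. We call a target $b\in\mathbb R^s$ *feasible* if $b(S)\ge\beta(S)$ for all $S$. Every target that some scheduler meets is feasible.

**Definition 1 (Weight Selection).** The input consists of an integer $N$ in unary, an arrival law satisfying (1), and a rational target $b$ that is promised to be feasible. The law is given as a finite list of rational vectors and probabilities. The output is a positive rational vector $w$ with $q_j(w)\le b_j+1/N$ for all $j$.

This is a special case of maximizing a separable concave utility of the mean delays, namely $-\sum_j(q_j-b_j)^+$.

To show that a solution exists, let $\omega$ be the piecewise linear function that agrees with $2^\theta$ at the integers. For $\Theta>2$, define a map of $[0,\Theta]^s$ into itself by

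$$\mathcal H(\theta)=\operatorname{clip}_{[0,\Theta]}\big(\theta+q(\omega(\theta))-b\big).$$

**Lemma 3.** *(a) If $w_i\ge\Gamma w_j$ for all $i\in S$ and $j\notin S$, then $q(w)(S)\le\beta(S)+s\,\mathbb E\tau/\Gamma$.*

*(b) If $b$ is feasible and $\|\mathcal H(\theta)-\theta\|\le\xi\le1$, then for all $j$,*

$$q_j(\omega(\theta))\le b_j+s\xi+2s\,\mathbb E\tau\,2^{-(\Theta-2)/s}.$$

**Proof.** (a) If some $i\in S$ is backlogged at the end of a slot, then $\nu w_i\le1$, so the slices outside $S$ received at most $s/\Gamma$ in total. Hence in every slot

$$Q[t](S)\le\big(Q[t-1](S)+A[t](S)-1\big)^++s/\Gamma .$$

Iterate over the last $\tau$ slots and take expectations.

(b) Write $q=q(\omega(\theta))$. The hypothesis gives $q_i\ge b_i-\xi$ whenever $\theta_i>\xi$, and $q_i\le b_i+\xi$ whenever $\theta_i<\Theta-\xi$. Suppose $q_j>b_j+\xi$, so that $\theta_j\ge\Theta-1$. Some open subinterval of $(1,\Theta-1)$ of length $(\Theta-2)/s$ then contains no coordinate of $\theta$.

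Let $S$ be the set of slices above this interval. It contains $j$, and each of its members has $q_i\ge b_i-\xi$. Apply (a) with $\Gamma=2^{(\Theta-2)/s-1}$ and use $\beta(S)\le b(S)$. □

**Theorem 1.** *If $b$ is feasible, then for every $\varepsilon>0$ some weights satisfy $q_j(w)\le b_j+\varepsilon$ for all $j$. If also $b([s])=\beta([s])$ and $b(S)>\beta(S)$ for every proper nonempty $S$, then $q(w)=b$ for some $w$.*

**Proof.** By Brouwer's theorem, $\mathcal H$ has a fixed point. Lemma 3(b) with $\xi=0$ and large $\Theta$ gives the first claim.

For the second, suppose that $q_j>b_j$ at the fixed point. The set $S$ in the preceding proof then has $q(S)>b(S)$. If $S$ is proper, this contradicts Lemma 3(a) for large $\Theta$. If $S=[s]$, it contradicts $q([s])=\beta([s])$. Thus $q\le b$, and the totals are equal. □

## 3. Construction and analysis

We now build i.i.d. traffic that makes a GPS queue evaluate a prescribed function of its own weights. There are two difficulties. First, the slots of an i.i.d. sequence cannot be placed in a chosen order. Second, a slot that is sensitive to $w_j$ also acts directly, and monotonically, on the backlog of slice $j$.

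We separate the frequencies of the slot types so that one order dominates the response. We also move each direct effect out of its slice after one slot, and later into another slice where it persists.

### 3.1. Programs

A *program* is a finite list of slot types. Each type has an arrival vector $a$, a capacity $c$ and a positive *rate*, and acts by $Q\mapsto\Phi_w(Q+a,c)$. There is also a *reset*, of rate $1$, which empties the system. Slots are drawn independently with probabilities proportional to their rates.

The stationary state is determined by the *history*, the sequence of slots since the last reset. Let $g(w)$ be the mean of this state. Its total does not depend on $w$.

The history has the law obtained by running independent Poisson processes, at the given rates, for an exponential time of mean $1$. In particular, deleting some types from it gives the history of the program without those types. If $K_1,K_2$ count the slots in two disjoint groups of types with total rates $p_1,p_2$, then their falling factorials satisfy

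$$\mathbb E[(K_1)_k(K_2)_l]=(k+l)!\,p_1^kp_2^l. \tag{4}$$

Resets and variable capacity can be emulated by one additional slice.

**Lemma 4.** *Consider a program with total rate $M$, including the reset, and with $|a|,c\le B$ for every type. Let $k\ge1$ and $C\ge4kMB$. Form a unit-capacity system with an additional slice $*$, in which type $(a,c)$ brings $a/C$ to the original slices and $1-c/C$ to slice $*$, and a reset brings nothing.*

*Then $|A[t]|\le2$, $\mathbb E|A[t]|\le1-1/(2M)$ and $\beta(\{*\})=0$. Moreover, for all weights $(w,w_*)$, the mean backlogs $q_{-*}$ of the original slices satisfy*

$$|C\,q_{-*}(w,w_*)-g(w)|\le4MBe^{-k}+2MC\,q_*(w,w_*). \tag{5}$$

**Proof.** The first three claims follow directly from the definition. For (5), multiply all amounts of work by $C$.

Let $X$ be the total arrival minus the capacity in a slot. It equals $-C$ at a reset and is at most $B$ otherwise. With $\vartheta=1/(4MB)$,

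$$\mathbb Ee^{\vartheta X}\le(1-1/M)\big(1+1/(2M)\big)+e^{-1}/M<1.$$

The stationary total backlog is the supremum of a random walk with steps $X$. The maximal inequality for the supermartingale $e^{\vartheta\sum X}$ gives $\mathbb P(Z>z)\le e^{-\vartheta z}$.

Let $\sigma\le0$ be the time of the last reset. The event $\{\sigma=t\}$ is independent of $Z[t-1]$, so $\mathbb EZ[\sigma]=\mathbb E(Z-C)^+\le4MBe^{-k}$.

By (2), in each later slot the original slices share among themselves, by GPS, the capacity $c[t]+Q_*[t]-Q_*[t-1]$. By Lemma 1(a), their state at time $0$ differs from that of the program by at most

$$Z[\sigma]+2\sum_{t=\sigma}^0Q_*[t].$$

The event $\{\sigma\le t\}$ has probability $(1-1/M)^{-t}$ and is independent of $Q_*[t]$. The sum therefore has mean $MCq_*$. □

By Lemma 3(a), $q_*\to0$ as $w_*\to\infty$, uniformly over bounded $w$.

### 3.2. The core program

There are $n$ *variable* slices $V=[n]$ and $m=n+2$ *helper* slices $H=\{h_0,\dots,h_{n+1}\}$. For $z\in\mathbb R^n$, let $\phi(z)$ be the unique $\mu\ge0$ with

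$$(m-1)\mu=\sum_{k=1}^n(z_k-\mu)^+. \tag{6}$$

The function $\phi$ depends only on $z^+$, vanishes at $0$, and is $1$-Lipschitz in the maximum norm.

A *feature* is a triple $(j,\alpha,u)$ with $j\in V$, $\alpha\ne0$ and $u\in\mathbb R^n$. A finite list of features *represents* $F:[-R,R]^n\to\mathbb R^n$ if each coordinate has the form

$$F_j(z)=\text{constant}+\sum_{\text{features }(j,\alpha,u)}\alpha\,\phi(u-z).$$

Fix such a list. Let $P\ge2$ bound $n$, $R$, the number of features, and all $|\alpha|$ and $\|u\|$. We write $O^*(z)$ for a quantity bounded in magnitude by $P^{O(1)}z$, with an absolute exponent. Let $1/\gamma$ be an integer exceeding a sufficiently large absolute power of $P$, and put

$$D=\gamma^{-1},\qquad L=\gamma^{-6},\qquad\delta=\gamma^{12}.$$

We parameterize the weights by $w_i=e^{\delta x_i}$, write $g(x)$ for the mean state, and let $\bar x_H$ be the average of $x$ over the helpers. Table 1 defines the core program. Slices that are not listed receive no arrivals.

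**Table 1.** Slot types of the core program.

| Type | Rate | Arrivals | Capacity |
|---|---|---|---|
| Hold | $\gamma^{-3}$ | $D$ to every helper | $mD$ |
| Read $j$, for each $j\in V$ | $\gamma^2$ | $L$ to variable $j$ and to every helper except $h_0,h_j$ | $(m-1)L$ |
| Pin | $\gamma^4$ | $1/\delta+2L$ to every helper | $m/\delta$ |
| Write $(j,\alpha,u)$, $\alpha>0$ | $\gamma^5\alpha m^2/(m-1)$ | $1/\delta+u_k$ to each variable $k$; $0$ to $h_j$; $1/\delta+2L$ to the other helpers | $(n+m-1)/\delta+\sum_ku_k$ |
| Write $(j,\alpha,u)$, $\alpha<0$ | $-\gamma^5\alpha m^2$ | $1/\delta+u_k$ to each variable $k$; $0$ to $h_{n+1}$; $1/\delta+D$ to $h_j$; $1/\delta+2L$ to the other helpers | $(n+m-1)/\delta+\sum_ku_k$ |

We call pins and writes *probes*. Only probes have enough capacity to detect weight differences of order $\delta$. A write evaluates $\phi$, the next hold stores the result in helper $h_j$, and a read transfers it to variable $j$.

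**Lemma 5.** *For all $x$, $|g(x)|=O^*(\gamma^{-2})$. For $\|x\|\le R$, $j\in V$ and $h\in H$,*

$$g_j(x)-g_j(0)=\gamma^7\big[F_j(x_V)-F_j(0)+O^*(\gamma+\|x_H\|)\big], \tag{7}$$

$$g_h(x)-g_h(0)=-\gamma^4\big[x_h-\bar x_H+O^*(\gamma)\big]. \tag{8}$$

**Proof.** Only probes increase the total backlog, each by at most $2mL$, and their total rate is $O^*(\gamma^4)$. This gives the first claim.

*Step 1: Simplification.* Execute all holds and reads with equal weights. By Lemma 1 and (4), this changes $g(x)$ by at most

$$4\delta R\,(\gamma^{-3}mD+n\gamma^2mL)=O^*(\gamma^8).$$

We make this change for the rest of the proof. A probe has capacity $O^*(1/\delta)$, so Lemma 1 now gives a *sensitivity bound*: for any fixed history, replacing $x$ by $x'$ changes the final state by $O^*(\|x-x'\|)$ per probe.

The *variation* of a history is its final state at $x$ minus its final state at $0$. We must compute the mean variation.

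The *skeleton* of a history is obtained by deleting its holds. Let $p=O^*(\gamma^2)$ be the total rate of reads and probes. A given skeleton whose slots have rates $p_1,\dots,p_k$ has probability $p_1\cdots p_k/(1+p)^{k+1}$. Given the skeleton, the number of holds in each gap is geometric with mean $\gamma^{-3}/(1+p)$. This number is zero with probability at most $2\gamma^3$, and exceeds $\gamma^{-4}$ with probability at most $\gamma$.

*Step 2: The action of each slot.* Holds and reads leave an empty system empty.

In a *hold*, every helper receives the same service $\nu\le D$. The evolution of the variables therefore does not depend on the helper backlogs. If the variables contain a total $y\le D/2$, then $\nu=D-y/m$, the variables are emptied, and every helper gains $y/m$. If exactly one variable is backlogged and its backlog is at least $D$, it loses $mD/(m+1)$.

Suppose a *read* $j$ finds the variables empty and $Q_{h_0}\ge L$. Its level solves $m\nu+\min(Q_{h_j},\nu)=(m-1)L$. The other variables stay empty, and variable $j$ is left with

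$$L-\nu=\begin{cases}2L/(m+1)&\text{if }Q_{h_j}\ge L,\\ (L+Q_{h_j})/m&\text{if }Q_{h_j}\le L/2.\end{cases} \tag{9}$$

For probes acting on an empty system, we use Lemma 1(b) and the expansion

$$(1/\delta+\mu)e^{\delta x_i}=1/\delta+\mu+x_i+O^*(\delta),\qquad\mu=O^*(1).$$

For a *pin*, try the level $1/\delta-\bar x_H$. It gives the correct total up to $O^*(\delta)$. Hence helper $h$ is left with $2L-x_h+\bar x_H+O^*(\delta)$.

For a *write* $(j,\alpha,u)$ with $x_H=0$, try the level $1/\delta+\mu$, where $\mu=\phi(u-x_V)$. By (6), the total is again correct up to $O^*(\delta)$. Up to that error, the variables are left with $(m-1)\mu$ in total, and each helper that had arrivals is left with $2L-\mu$ or $D-\mu$. After one or more holds, the variables are empty and

$$Q_{h_j}=\begin{cases}(m-1)\mu/m+O^*(\delta)&\text{if }\alpha>0,\\ D-\mu/m+O^*(\delta)&\text{if }\alpha<0,\end{cases} \tag{10}$$

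while $Q_{h_i}\ge L$ for every $i\in\{0,\dots,n\}\setminus\{j\}$.

For general $x_H$, the sensitivity bound shows that the write still leaves only $O^*(1)$ work in the variables. One hold therefore still empties them.

*Step 3: Helpers.* The skeleton consisting of a single pin has probability $\gamma^4(1+O^*(\gamma^2))$. Its variation at $h$ is $-x_h+\bar x_H+O^*(\delta)$.

Any other skeleton containing a probe is either a single write or has length at least two. By (4) and the sensitivity bound, these skeletons contribute $O^*(\gamma^5)$ in total. This proves (8).

*Step 4: Variables.* Let $K_{\rm p}$ and $K_{\rm r}$ count the probes and the reads. Histories without probes have no variation. Histories with at least two probes, or with a probe and at least two reads, contribute

$$O^*\big(\mathbb E[(K_{\rm p})_2]+\mathbb E[K_{\rm p}(K_{\rm r})_2]\big)=O^*(\gamma^8).$$

A read before the first probe has no effect, so four cases remain.

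- *A pin with no later read.* The variables stay empty.
- *A pin followed by a read.* The first case of (9) applies, so the variables have no variation.
- *A write with no later read.* The variables end empty unless no hold follows the write. The contribution is $O^*(\gamma^5\cdot\gamma^3)$.
- *A write $(j,\alpha,u)$ followed by a read $i$.* These skeletons have total probability $O^*(\gamma^7)$.

In the last case, setting $x_H=0$ changes the contribution by $O^*(\gamma^7\|x_H\|)$. At a further cost of $O^*(\gamma^8)$, we may assume that at least one hold separates the write from the read, and that at most $\gamma^{-4}$ holds follow the read.

If $i\ne j$, the first case of (9) applies and the variables have no variation.

If $i=j$, the second case applies. Since $L/m\ge(\gamma^{-4}+1)D$, each later hold removes the same amount from variable $j$, whatever $x$ is. By (9) and (10), the variation of variable $j$ is

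$$\kappa\,[\phi(u-x_V)-\phi(u)]+O^*(\delta),$$

where $\kappa=(m-1)/m^2$ if $\alpha>0$ and $\kappa=-1/m^2$ if $\alpha<0$. This skeleton has probability $\gamma^7(\alpha/\kappa)(1+O^*(\gamma^2))$. Summing over the features proves (7). □

### 3.3. Arbitrary performance maps

The next proof uses the duality argument familiar from neural network approximation [22].

**Lemma 6.** *The functions $z\mapsto\phi(u-z)$, $u\in\mathbb R^n$, span a dense subspace of $C([-1,1]^n)$.*

**Proof.** Define the mixed difference

$$\psi(z)=\sum_{e\in\{0,1\}^n}(-1)^{|e|}\phi(z+e).$$

It is continuous and bounded. It vanishes if some $z_k\le-1$, because $\phi$ depends only on positive parts. Since $\phi(e)=|e|/(m-1+|e|)$,

$$\psi(0)=-(m-1)\int_0^1t^{m-2}(1-t)^n\,dt\ne0.$$

Its Laplace transform $\hat\psi$ thus exists on $(0,\infty)^n$ and is nonzero on some open set.

Suppose a finite signed measure $\sigma$ on the cube annihilates every $\phi(u-\cdot)$. Then $\psi*\sigma=0$, so $\hat\psi\hat\sigma=0$. The entire function $\hat\sigma$ vanishes on an open subset of $\mathbb R^n$, and hence $\sigma=0$. The Hahn–Banach theorem completes the proof. □

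**Theorem 2.** *Let $F:[-1,1]^n\to\mathbb R^n$ be continuous and let $\varepsilon>0$. There is a stable system with $2n+3$ slices and finitely supported i.i.d. arrivals, together with constants $\delta,\rho,W>0$ and $q^0\in\mathbb R^n$, such that*

$$\left|\frac{q_j(e^{\delta z_1},\dots,e^{\delta z_n},1,\dots,1,W)-q_j^0}{\rho}-F_j(z)\right|\le\varepsilon$$

*for all $z\in[-1,1]^n$ and $j\in[n]$.*

**Proof.** By Lemma 6, some list of features represents a function $\tilde F$ within $\varepsilon/3$ of $F$. Apply (7) with $R=1$ and $x_H=0$, choosing $\gamma$ so that the error inside the brackets is at most $\varepsilon/3$. Apply Lemma 4, choosing first $k$ and then $W=w_*$ so that the right side of (5) is at most $\gamma^7\varepsilon/3$. Take $\rho=\gamma^7/C$ and $q_j^0=(g_j(0)-\gamma^7\tilde F_j(0))/C$. □

**Remark 1 (Consequences for Tuning).** The choice $n=1$, $F(z)=z$ gives a five-slice system in which raising one slice's weight, with the other weights fixed, raises its own mean delay.

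Next, suppose that slice 1 earns a reward that decreases linearly with packet delay, and that the other slices are insensitive to delay. The reward rate studied in [1] is then an affine function of $q_1$. Along $n$ of the weights it can approximate any continuous shape after rescaling, with arbitrarily many local maxima.

### 3.4. Confining the weights

Lemma 5 describes only a small window of weights, while a solution of Weight Selection may lie anywhere. We add slot types that rule out distant solutions without disturbing the center of the window.

Put $\Lambda=\gamma^{-26}$. For each ordered pair $(i,j)$ of distinct slices in $V\cup H$, add a *guard* of rate $\gamma^{23}$. It brings $\Lambda(1/\delta+13)$ to slice $i$ and $\Lambda/\delta$ to slice $j$, and has capacity $\Lambda(2/\delta+12)$.

Acting on an empty system, the guard leaves a total of $\Lambda$. The fraction of this that lies in slice $j$ is

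$$t_{ij}(x)=\operatorname{clip}_{[0,1]}\frac{r-1-12\delta}{\delta(r+1)},\qquad r=e^{\delta(x_i-x_j)}.$$

For small $\delta$, we have $t_{ij}=0$ when $x_i-x_j\le11$, and $t_{ij}=1$ when $x_i-x_j\ge15$. Define the net transfer

$$v(x)=\sum_{i\ne j}t_{ij}(x)(e_j-e_i),$$

and let $g^+$ be the mean state of the program with guards.

**Lemma 7.** *Uniformly over all $x\in\mathbb R^{V\cup H}$,*

$$g^+(x)-g^+(0)=g(x)-g(0)+\gamma^{-3}v(x)+O^*(\gamma^8).$$

**Proof.** Let the history contain $K_{\rm g}$ guards and $K_{\rm c}$ core slots. Let $Q^+$ be its final state, and let $Q$ be the final state after the guards are deleted. Let $Y$ be the sum, over its guards, of the state each would leave in an empty system. Then $\mathbb EQ=g(x)$, and by (4), $\mathbb EY$ equals $\gamma^{-3}v(x)$ plus a vector that does not depend on $x$.

If $K_{\rm g}=0$, then $Q^+=Q+Y$. A core slot moves any state by at most $|a|+c=O^*(\gamma^{-12})$. If $K_{\rm g}=1$, Lemma 1(a) therefore shows that $|Q^+-Y|$ and $|Q|$ are $O^*(\gamma^{-12}K_{\rm c})$. If $K_{\rm g}\ge2$, all three vectors have norm $O^*(\gamma^{-12}K_{\rm c}+\Lambda K_{\rm g})$. By (4),

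$$\mathbb E|Q^+-Q-Y|=O^*\big(\gamma^{-12}\,\mathbb E[K_{\rm c}K_{\rm g}]+\Lambda\,\mathbb E[(K_{\rm g})_2]\big)=O^*(\gamma^8+\gamma^{20}).$$

Subtract the same estimate at $x=0$, where $v=0$. □

### 3.5. Main theoretical result

**Theorem 3.** *Weight Selection is PPAD-hard under deterministic polynomial-time reductions, even if $|A[t]|\le2$. Conversely, it has a randomized polynomial-time reduction to a problem in PPAD, with failure probability at most $2^{-N}$.*

We use two published results.

The first is that **Pure-Circuit** is PPAD-complete [14, Theorem 2.1]. An instance has nodes $[n]$, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

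The second is [15, Proposition 2.2]. For polynomial-time computable self-maps of a rational box whose Lipschitz constants have polynomial bit length, finding a point that is moved by at most a given $\xi>0$ is in PPAD.

**Proof of Theorem 3.** Steps 1–4 prove hardness, and Step 5 proves the converse.

*Step 1: Encoding the circuit.* For $z\in\mathbb R^n$, put $y_k=\operatorname{clip}_{[0,1]}z_k$. Define $F_j(z)=G_j(z)-z_j$, where

$$G_j=\begin{cases}2-3y_k-3y_l&\text{if $j$ is the output of a NOR gate with inputs $k,l$},\\ 6y_k-1&\text{if $j$ is the first output of a PURIFY gate with input $k$},\\ 6y_k-4&\text{if $j$ is its second output.}\end{cases}$$

Note that $-4\le G_j\le5$. Give node $k$ the value $0$ if $z_k\le0$, the value $1$ if $z_k\ge1$, and $\bot$ otherwise.

If $\|F(z)\|\le1$, this assignment solves the circuit. Indeed, $G_j\ge2$ forces the value $1$, and $G_j\le-1$ forces the value $0$. This settles NOR gates, and PURIFY gates whose input is $0$ or $1$. For any PURIFY gate, $y_k\ge1/2$ makes the first output $1$, and $y_k\le1/2$ makes the second output $0$.

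Let $R=15(2n+2)$. On $[-R,R]^n$ we have

$$-z_j=(R-z_j)^+-R,\qquad y_k=1-(1-z_k)^++(-z_k)^+.$$

Also $(t-z_k)^+=m\,\phi(u-z)$ when $u_k=t$ and the other coordinates of $u$ equal $-R$. Thus $F$ is represented by at most $5n$ features, with $P=O(n)$. We can take $1/\gamma$ polynomial in $n$.

*Step 2: The instance.* Form the program with guards for these features, and define

$$\zeta=\gamma^7\sum_{j\in V}F_j(0)(e_j-e_{h_0}),\qquad b^\circ=g^+(0)-\zeta.$$

The vector $b^\circ$ has the same total as every $g^+(x)$.

We can compute a rational vector $b'$ with $\gamma^8\le b'_i-b_i^\circ\le2\gamma^8$ in deterministic polynomial time. To do so, enumerate the histories with at most $\gamma^{-4}$ holds and at most $40$ other slots, and simulate each exactly at equal weights. There are polynomially many such histories. The other slot types have total rate at most $\gamma$, and each adds at most $\Lambda$ work. The omitted histories therefore contribute at most

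$$\Lambda\sum_{k>40}k\gamma^k+40\Lambda(1+\gamma^3)^{-\gamma^{-4}}=O(\gamma^{15}).$$

Apply Lemma 4 with $k=1/\gamma$ and $C=\lceil4kMB\rceil$, so that $4MBe^{-k}\le\gamma^8$. Give the original slices the targets $b'/C$, give slice $*$ the target $0$, and set $N=\lceil2MC\gamma^{-8}\rceil$. Then (1) holds and the instance has polynomial size.

Put $\Delta(x)=g(x)-g(0)+\zeta$. By Lemmas 5 and 7, for every $x$,

$$g^+(x)-b^\circ=\Delta(x)+\gamma^{-3}v(x)+O^*(\gamma^8),\qquad|\Delta(x)|=O^*(\gamma^{-2}). \tag{11}$$

Say that $x$ *separates* a proper nonempty set $S\subset V\cup H$ if $x_i\ge x_j+15$ for all $i\in S$ and $j\notin S$. In that case $v(x)(S)\le-1$, and (11) gives

$$g^+(x)(S)\le b^\circ(S)-\gamma^{-3}/2. \tag{12}$$

*Step 3: The target is feasible.* For every nonempty $S\subseteq V\cup H$, some $x$ satisfies $g^+(x)(S)\le b^\circ(S)$. This follows from (12) if $S$ is proper, and from equality of the totals otherwise. Letting $w_*\to\infty$ in (5) gives

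$$C\beta(S)\le C\beta(S\cup\{*\})\le b^\circ(S)+\gamma^8\le b'(S).$$

Together with $\beta(\{*\})=0$, these are all the feasibility conditions.

*Step 4: Every solution solves the circuit.* Take any solution, and rescale its weights so that $\bar x_H=0$. Since $q_*\le1/N$, the right side of (5) is at most $2\gamma^8$. Hence $g_i^+(x)\le b_i^\circ+5\gamma^8$ for all $i$. The totals agree, so $\|g^+(x)-b^\circ\|=O^*(\gamma^8)$.

By (12), $x$ separates no set. Consecutive sorted coordinates therefore differ by less than $15$, and $\|x\|\le R$. Lemma 5 and (11) now give

$$\Delta(x)+\gamma^{-3}v(x)=O^*(\gamma^8), \tag{13}$$

where, for $h\in H$ and $j\in V$,

$$\Delta_h=-\gamma^4x_h+O^*(\gamma^5),\qquad\Delta_j=\gamma^7\big[F_j(x_V)+O^*(\gamma+\|x_H\|)\big].$$

Guards transfer work only from larger to smaller coordinates of $x$, so $\langle x,v(x)\rangle\le0$. Taking the inner product of (13) with $x$ yields $\gamma^4\sum_{h\in H}x_h^2=O^*(\gamma^5)$. Thus $\|x_H\|=O^*(\gamma^{1/2})\le1$. Returning to (13),

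$$|F_j(x_V)+\gamma^{-10}v_j(x)|\le1/2\qquad(j\in V). \tag{14}$$

If the largest coordinate of $x$ belongs to a variable $j$, then $v_j\le0$. By (14), $F_j\ge-1/2$, and hence $x_j\le5.5$. Likewise, if the smallest coordinate belongs to a variable, it is at least $-4.5$. Helper coordinates lie in $[-1,1]$.

All coordinates are therefore within $10$ of one another, so $v(x)=0$. Now (14) gives $\|F(x_V)\|\le1/2$. Since $F$ is $7$-Lipschitz, any rational approximation of $x_V$ within $1/14$ solves the circuit by Step 1. Such an approximation can be computed from the weights in polynomial time.

*Step 5: Membership.* Choose a polynomial $\Theta$ that makes the last term in Lemma 3(b) at most $1/(2N)$, and let $\xi=1/(4sN)$. Draw $K$ arrival sequences of length $T$ once. Let $\hat q(\theta)$ be their average final backlog under the weights $\omega(\theta)$.

The function $\log\omega$ is $1$-Lipschitz, so $\hat q$ and its expectation are $4T$-Lipschitz. As in Lemma 2, choose $T$ so that the bias is at most $\xi/3$. Cover $[0,\Theta]^s$ by a grid of mesh $\xi/(24T)$. The logarithm of its size is polynomial. By Hoeffding's inequality and a union bound, a polynomial $K$ makes the sampling error at most $\xi/3$ on the whole grid, except with probability $2^{-N}$. Then $\|\hat q(\theta)-q(\omega(\theta))\|\le\xi$ everywhere.

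Replace $q$ by $\hat q$ in $\mathcal H$. The resulting map is Lipschitz and exactly computable in rational arithmetic, so finding a point that it moves by at most $\xi$ is in PPAD. The true map $\mathcal H$ moves that point by at most $2\xi$. By Lemma 3(b), $\omega(\theta)$ solves Weight Selection. □

**Remark 2 (Learning Algorithms).** The instances can be simulated efficiently. Unless PPAD has randomized polynomial-time algorithms, no learner can therefore identify adequate weights using polynomially many slots and polynomial computation. This remains true if it observes every arrival and may reset the queues at will.

**Remark 3 (Scope).** The hard instances have load close to one and arrivals that are correlated across slices within a slot. The required accuracy is an inverse polynomial of high degree. Exact divisibility is not needed: by Lemma 1(a), a work-conserving implementation whose allocation in each slot is within $\ell_1$ distance $\xi$ of (2) changes $q$ by at most $\xi\,\mathbb E\tau$.

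## 4. Performance of a learnable alternative

We now show that the same targets are easy to meet with a different static parameter.

Give the work that arrives to each slice in slot $t$ time stamps spread uniformly over $(t-1,t]$. For offsets $d\in\mathbb R^s$, the *due date* of work in slice $j$ is its stamp plus $d_j$. In each slot, the server completes the available work with the earliest due dates. This is a fluid version of the classical due-date rule [19]. Let $\tilde q(d)$ be its stationary mean backlog.

The stamps are only bookkeeping that determines each slice's allocation. A slice can still spend that allocation using its own flow-level scheduler.

**Algorithm 1: Offset Tuning.**

1. Set $d=0$.
2. Run the system for $K$ consecutive blocks of $T$ slots. Let $\hat q$ be the average backlog at the ends of the blocks.
3. If $\hat q_j\le b_j+3/(4N)$ for every $j$, return $d$.
4. Otherwise, choose a violating $j$, lower $d_j$ by $1/(8N^2)$, and go to line 2.

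**Theorem 4.** *Let the arrival law be unknown and satisfy (1), let $b$ be feasible, and let $\eta\in(0,1)$. There are $K$ and $T$, depending only on $N$, $s$ and $\eta$, such that the following holds with probability at least $1-\eta$. Started from an empty system, Algorithm 1 stops within a number of slots polynomial in $N$ and $\log(2s/\eta)$, and its output satisfies $\tilde q_j(d)\le b_j+1/N$ for all $j$. No work is dropped.*

**Proof.** *Step 1: Continuity.* Put $\varepsilon=\|d-d'\|$. We claim that

$$\|\tilde q(d)-\tilde q(d')\|\le2N\varepsilon. \tag{15}$$

Run both rules on the same arrivals, and consider the busy period in progress at time $0$. If $d$ has served no work of slice $j$ in this period, then $d'$ leaves no more in that slice than $d$ does.

Otherwise, let $\sigma$ be the largest stamp of slice $j$ served under $d$, and let $t\le0$ be the slot in which it is reached. At the end of slot $t$, no work with $d$-due date below $\sigma+d_j$ is waiting. The work with $d'$-due date below $\sigma+d_j-\varepsilon$ is a subset of that work. Each of these two sets has strict priority under its own rule. By monotonicity of a single queue in its input, the smaller set is also cleared at time $t$ under $d'$.

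Thus $d'$ has served all work of slice $j$ with stamps below $\sigma-2\varepsilon$. Stamps have density at most $N$, so the backlog of slice $j$ at time $0$ under $d'$ exceeds that under $d$ by at most $2N\varepsilon$. Symmetry gives (15).

*Step 2: A convex potential.* Let $\pi$ be an offset rule or a strict priority rule, with mean backlog $q^\pi$. Let $J^\pi$ be the expected integral of age, measured from the stamp, over the work waiting at time $0$. Then $0\le J^\pi\le N\,\mathbb E\tau^2$.

For every threshold, rule $d$ leaves the least possible work with due date below that threshold. The total remaining work is fixed, so rule $d$ maximizes the integral of the due dates of the remaining work. Taking expectations gives

$$\Psi(d):=\langle d,\tilde q(d)-b\rangle-J^d\ \ge\ \langle d,q^\pi-b\rangle-J^\pi. \tag{16}$$

Choosing $\pi$ to be the offset rule $d'$ yields

$$\Psi(d)\ge\Psi(d')+\langle d-d',\tilde q(d')-b\rangle. \tag{17}$$

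Now let $d\le0$, and let $\pi$ give priority in increasing order of $d_j$. Each set $S_z=\{j:d_j<-z\}$ then satisfies $q^\pi(S_z)=\beta(S_z)$. Hence

$$\langle d,q^\pi-b\rangle=\int_0^\infty\big(b(S_z)-\beta(S_z)\big)\,dz\ge0.$$

By (16), $\Psi(d)\ge-N\,\mathbb E\tau^2$ for all $d\le0$. Also $\Psi(0)\le0$.

*Step 3: Termination.* Suppose that all estimates are accurate to $1/(4N)$. Then any returned vector meets the targets to within $1/N$.

When slice $j$ is chosen in line 4, its true excess over $b_j$ is at least $1/(2N)$. By (15), its excess after the update is still at least $1/(4N)$. By (17), $\Psi$ falls by at least $1/(32N^3)$. There are therefore at most $32N^4\,\mathbb E\tau^2+1$ rounds. By (3), this is bounded by an explicit polynomial $I$ in $N$.

Choose $K$ and $T$ by Lemma 2, with accuracy $1/(4N)$ and failure probability $\eta/(2I)$. If the system empties during a block, it ends that block in the same state as a run started empty at the beginning of the block. Given the past at the start of a round, these runs are independent. The actual total backlog is dominated by the stationary one, so some block of the round fails to empty with probability at most $K\,\mathbb P(\tau\ge T)$.

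Each round is thus inaccurate with probability at most $\eta/I$. A union bound over the first $I$ rounds completes the proof. □

## 5. Conclusion

GPS weights can approach every achievable mean-delay requirement, but they form a difficult coordinate system. Their effect on delay can locally imitate any continuous function, and finding weights that meet achievable targets is as hard as finding a Nash equilibrium. This gives a rigorous basis for the black-box view taken in [1]. It also shows that no better learning algorithm makes weight selection efficient in general, unless PPAD is easy. Due-date offsets avoid the obstacle because their performance map is the gradient of a convex function.

Two questions remain open. The first is whether weight selection becomes tractable when slices have independent arrivals or the load is bounded away from one. The second is whether a scheduler can combine the learnability of offsets with the per-slot isolation of GPS, which the offset rule does not provide.
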